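# Length versus Stability for Symmetrized Fourier Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walk and Jung recover $\mathbf x\in\mathbb C^n$ up to sign from the Fourier magnitudes of a symmetrized and zero-padded copy of $\mathbf x$. We ask how stable this can be made if the zeros may be placed anywhere. For a transform of length $N=n^{1+\varepsilon}$, the best stability constant is polynomial in $\varepsilon$. No placement exceeds $4\sqrt\varepsilon$, and a random subset of a Behrend set achieves $\varepsilon^C$ with an absolute constant $C$. This holds down to lengths $N=n^{1+o(1)}$. A uniformly random placement is exponentially worse.

## I. Introduction

Phase retrieval asks for a signal given only the moduli of linear measurements. With independent random measurement vectors, the problem is stable uniformly in the dimension, as shown by Candès, Strohmer and Voroninski [2] and by Eldar and Mendelson [3]. Structured measurements can behave very differently. Bandeira et al. [4] studied the instability of localized frames, and Cahill, Casazza and Daubechies [5] found constants that deteriorate exponentially with the dimension.

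Walk and Jung [1] proposed a scheme that needs only one Fourier transform. They append the conjugate reflection to $\mathbf x$, pad with zeros to length $4n-1$, and measure intensities. This determines $\mathbf x$ up to sign, but the stability constant is exponentially small in $n$; see (5) below. Their zeros form one cyclic block, although any symmetric arrangement could be measured in the same way. This suggests the question: *for a given transform length, where should the zeros go, and what is the best constant?*

The closest results concern frequency sets with few repeated differences. For such spectra, Nazarov [6] bounded the energy on a set from below in terms of its measure alone. Fickus and Mixon [7] obtained erasure-robust Fourier frames from Singer sets, and Christ, Pineau and Taylor [8] used sets with distinct sums to construct spaces with stable phase retrieval. These conditions force $N\gtrsim n^2$. Bourgain's random $\Lambda(p)$ sets [9] are much denser; Burstein, Iosevich and Krause [10] recently gave a new proof of his theorem. Mikheev [11] proved a qualitative uniqueness theorem for $\Lambda(p)$ spectra. A $\Lambda(p)$ inequality, however, directly guarantees only that a function is large on some small fraction of the samples, whereas stability requires *any two* functions to be large at common samples.

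We determine the best constant at length $N=n^{1+\varepsilon}$ up to the value of an exponent: it lies between $\varepsilon^C$ and $4\sqrt\varepsilon$. Plain random selection cannot achieve this, since its constant is at most about $2^{-1/\varepsilon}$. We select the positions at random from a sphere of Behrend [12]. Convexity then handles signals with one large entry. For all other signals we prove that the suitably normalized Fourier transform is approximately Gaussian.

## II. Padding Patterns, the RNMP and the Mahler Measure

Write $e(t)=e^{2\pi it}$, and let $\mathbf F$ be the unitary DFT of size $N$. A *pattern* is a set $\Lambda$ of $n\ge2$ integers in $(0,N/2)$. The vector $\mathcal S_\Lambda\mathbf x\in\mathbb C^N$ carries the entries of $\mathbf x$ at the positions $\lambda\in\Lambda$, their conjugates at the positions $N-\lambda$, and zeros elsewhere. The scheme of [1] is $\Lambda=\{n,\dots,2n-1\}$ with $N=4n-1$. No choice of positions removes the need for symmetrization: without it, the entries $(a,b)$ and $(\bar b,\bar a)$ on any two positions give the same magnitudes.

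For $p=1,2$, let $\alpha_p(\Lambda)$ be the largest constant such that, for all $\mathbf x,\mathbf y\in\mathbb C^n$,
$$
N^{1-1/p}\,\big\||\mathbf F\mathcal S_\Lambda\mathbf x|^2-|\mathbf F\mathcal S_\Lambda\mathbf y|^2\big\|_{\ell^p}\ \ge\ \alpha_p(\Lambda)\,\|\mathcal S_\Lambda(\mathbf x-\mathbf y)\|\,\|\mathcal S_\Lambda(\mathbf x+\mathbf y)\|. \tag{1}
$$
The case $p=2$ is the inequality of [1]. The case $p=1$ uses the norm of [3], and there the reverse inequality holds with constant $1$.

Norms of *functions* on $\mathbb Z_N$ or $\mathbb T^d$ refer to the uniform probability measure. The functions $u,v=\sqrt N\,\mathbf F\mathcal S_\Lambda(\mathbf x\mp\mathbf y)$ are real, and the difference of intensities in (1) equals $uv/N$. Hence
$$
\alpha_p(\Lambda)=\inf\frac{\|uv\|_p}{\|u\|_2\|v\|_2},\qquad \alpha_1(\Lambda)\le\alpha_2(\Lambda), \tag{2}
$$
where $u,v\neq0$ range over the real functions with spectrum in $\pm\Lambda$. Passing to real or imaginary parts gives
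$$
\|\mathbf a\circledast\mathbf b\|\ge\tfrac12\alpha_2(\Lambda)\|\mathbf a\|\|\mathbf b\|
$$
for all complex $\mathbf a,\mathbf b$ supported in $\pm\Lambda$. This is the lower bound in the restricted norm multiplicativity property (RNMP) of [1], with a fixed support in place of sparsity.

We use three standard facts about the Mahler measure $M(f)=\exp\int_{\mathbb T^d}\log|f|$; compare [13].

**Lemma 1.** *Let $f$ and $V_1,\dots,V_m\ge0$ be trigonometric polynomials on $\mathbb T^d$.*

*(i) If the spectrum of $f$ lies on a sphere centered at $0$, then $M(f)\ge\max_\lambda|\hat f(\lambda)|$.*

*(ii) $M(\sum_lV_l)\ge\sum_lM(V_l)$.*

*(iii) If $0<\|f\|_1\le1$ and $0<\sigma<1$, then $|\{|f|<\sigma\}|\le(1-\log M(f))/\log(1/\sigma)$.*

*Proof.* (i) For $\lambda$ in the spectrum, the polynomial $s\mapsto f(t+s\lambda)$ has top frequency $|\lambda|^2$, with coefficient $\hat f(\lambda)e(\lambda\cdot t)$. Apply Jensen's formula in $s$ and integrate over $t$.

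(ii) With $V=\sum V_l\ne0$, sum the inequalities $M(V_l)/M(V)\le\int V_l/V$.

(iii) We have $\int\log^-|f|=\int\log^+|f|-\log M(f)\le1-\log M(f)$. Apply Markov's inequality. ∎

## III. Stable Recovery with Freely Placed Zeros

Define $\varepsilon$ by $N=n^{1+\varepsilon}$. Our construction works for every integer $N$ in the range
$$
\frac{\log\log n}{\sqrt{\log n}}\le\varepsilon\le\frac12. \tag{3}
$$

**Theorem 1.**

*(a) Every pattern satisfies $\alpha_2(\Lambda)\le4\sqrt\varepsilon$.*

*(b) There are absolute constants $C,n_0$ such that, if $n\ge n_0$ and (3) holds, some pattern satisfies $\alpha_2(\Lambda)\ge\alpha_1(\Lambda)\ge\varepsilon^C$.*

*(c) Fix an integer $k\ge1$ and let $n\to\infty$ with $\varepsilon\le1/(k+1)$. With probability tending to $1$, a uniformly random pattern satisfies $\alpha_2(\Lambda)\le2\binom{2k}{k}^{-1/2}$.*

Thus, for large $n$, the shortest transform that attains a prescribed small constant $\alpha$ has length $n^{1+\alpha^{\Theta(1)}}$. At the lower end of (3), the length is $n^{1+o(1)}$ and the best constant is $(\log n)^{-\Theta(1)}$.

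Part (b) comes from a statement about a single signal.

**Theorem 2.** *For every $\beta\in(0,1)$ there are $C_\beta,n_\beta$ with the following property. If $n\ge n_\beta$ and (3) holds, there is a pattern $\Lambda$ such that every real function $u$ on $\mathbb Z_N$ with spectrum in $\pm\Lambda$ satisfies*
$$
\#\{t:\ |u(t)|<\varepsilon^{C_\beta}\|u\|_2\}\le\beta N .
$$

Take $\beta=1/3$. Any two such functions both reach their thresholds on at least a third of $\mathbb Z_N$, so (2) gives $\alpha_1\ge\varepsilon^{2C_\beta}/3\ge\varepsilon^{2C_\beta+2}$. It remains to prove (a), (c) and Theorem 2.

### A. Obstructions

If $U_+,U_-$ have spectrum in $\Lambda$, then (2) applied to their real parts gives
$$
\alpha_2(\Lambda)\le\frac{2\|U_+U_-\|_2}{\|U_+\|_2\|U_-\|_2}. \tag{4}
$$
Put $z=e(t/N)$.

*Proof of Theorem 1(a).* We find a Hilbert cube in $\Lambda$ by Szemerédi's argument [14]. Cubes are also a classical obstruction for $\Lambda(p)$ sets [11], [15].

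Start with $A_0=\Lambda$. Suppose that $h_1,\dots,h_i>0$ have distinct subset sums, and that adding any of these sums to $A_i$ gives a subset of $\Lambda$. At most $(3^i-1)/2$ positive integers are combinations of the $h_l$ with coefficients $0,\pm1$. If $|A_i|\ge2\cdot3^i$, at least $|A_i|^2/4$ pairs in $A_i$ have a positive difference not of this form. For one such difference $h_{i+1}$, the set $A_{i+1}=A_i\cap(A_i-h_{i+1})$ has at least $|A_i|^2/(2N)$ elements. Inductively,
$$
|A_i|\ge2N\,(n/2N)^{2^i}.
$$

Since $N>2n$, we have $n^\varepsilon>2$ and $2N/n\le n^{2\varepsilon}$. Whenever $2^i\le1/(4\varepsilon)$, it follows that $|A_i|\ge4\sqrt n\ge4\cdot4^{2^i}$, so the construction continues. We reach a cube of dimension $k$ with $2^k>1/(4\varepsilon)$.

For $a\in A_k$, put $U_\pm=z^a\prod_{l\le k}(1\pm z^{h_l})$. Each of $U_+$, $U_-$ and $U_+U_-$ has exactly $2^k$ nonzero coefficients, all of modulus $1$. By (4), $\alpha_2\le2\cdot2^{-k/2}\le4\sqrt\varepsilon$. ∎

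*Proof of Theorem 1(c).* If $\Lambda\supset\{a,\dots,a+k\}$, then $U_\pm=z^a(1\pm z)^k$ gives
$$
\alpha_2(\Lambda)\le2\binom{2k}{k}^{-1/2}. \tag{5}
$$
Divide the available positions into disjoint runs of length $k+1$. The expected number of runs contained in a random pattern is at least $c_kn^{1-\varepsilon k}$, which tends to infinity. These events are pairwise negatively correlated, so Chebyshev's inequality finishes the proof. ∎

### B. The pattern

From now on (3) holds and $n$ is large. Put
$$
B=e^{(\log\log n)^{3/2}},\quad L=\lceil80/\varepsilon\rceil,\quad d=\lceil8/\varepsilon\rceil,\quad q=\lfloor N^{1/d}\rfloor,\quad R=\lfloor q/B\rfloor .
$$
Uniformly in the range (3),
$$
L\le\log n,\qquad(\log n)^{O(1)}=o(B),\qquad B^{O(1/\varepsilon)}=n^{o(\varepsilon)}. \tag{6}
$$

The box $\{1,\dots,R\}^d$ has at least $N(4B)^{-d}$ points. Their squared lengths take at most $dR^2\le dn^{3\varepsilon/8}$ values. Hence some sphere centered at $0$ meets the box in a set $\Sigma$ with $|\Sigma|\ge n^{1+\varepsilon/2}$.

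Let $K$ be a uniformly random $n$-element subset of $\Sigma$, and set
$$
\Lambda=\pi(K),\qquad\pi(\lambda)=\sum_{i=1}^d\lambda^{(i)}q^{i-1}.
$$
The map $\pi$ sends $\Sigma$ injectively into $(0,N/2)$, so $\Lambda$ is a pattern. The set $\pm K$ and its pairwise sums lie in $\Xi=\{-2R,\dots,2R\}^d$, and $|\Xi|\le n^2$.

We need two properties of $K$. A *test function of complexity $r$*, where $1\le r\le n^2$ is an integer, is a function on $\mathbb T^d$ of the form
$$
\Psi=\omega\prod_{l=1}^m(1+i\omega P_l),\qquad\omega=(1+|P_0|)^{-1/2}.
$$
Here $P_0,\dots,P_m$ are real trigonometric polynomials with spectra in $\Xi$ and with $\sum_{l\ge1}P_l^2\le1$. Together they have at most $r$ nonzero coefficients, each of modulus at most $n$. Note that $|\Psi|\le e^{1/2}$.

For a symmetric set $H\subset\Xi$, let $\Gamma_H$ be the graph on $K$ that joins distinct $\lambda,\mu$ when $\lambda+\mu\in H$ or $\lambda-\mu\in H$. Call a component *large* if it has at least $L$ vertices.

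**Lemma 2.** *With probability at least $1-1/n$, both of the following hold.*

*(K1) For every test function $\Psi$ of complexity $r$, fewer than $Lr$ points $\lambda\in K$ satisfy $\max_\pm|\hat\Psi(\pm\lambda)|^2\ge1/(Br)$.*

*(K2) For every integer $1\le r\le B$ and every symmetric $H\subset\Xi$ with $|H|\le r$, at most $3L^2r^2$ vertices of $\Gamma_H$ lie in large components.*

*Proof.* A fixed set $A$ with $|A|\le rn^{\varepsilon/8}$ satisfies
$$
\mathbb P(|K\cap A|\ge Lr)\le\binom{|A|}{Lr}n^{-\varepsilon Lr/2}\le n^{-3\varepsilon Lr/8}\le n^{-30r}. \tag{7}
$$
We apply this to two families of sets, neither of which depends on $K$.

For the first family, take a test function and round the real and imaginary parts of the coefficients of its $P_l$ toward zero, to multiples of $n^{-8}$. We may assume $m\le r$. Every factor $1+i\omega P_l$ has modulus at least $1$, and the changes in these factors sum to $O(r^2n^{-8})$. The resulting function $\Psi'$ therefore satisfies $\|\Psi-\Psi'\|_\infty=O(n^{-4})$.

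Specifying the polynomial, frequency and value of each coefficient shows that at most $n^{23r}$ functions $\Psi'$ arise. To each we assign the set
$$
\{\lambda:\ \max\nolimits_\pm|\widehat{\Psi'}(\pm\lambda)|^2\ge1/(4Br)\}.
$$
By Parseval it has at most $32Br$ elements. It contains all the points counted in (K1).

For the second family, take $r\le B$, a symmetric $H\subset\Xi$ with $|H|\le r$, and $\mu_1,\dots,\mu_r\in\Sigma$. Form the set
$$
\{\pm\mu_i+h_1+\dots+h_L:\ i\le r,\ h_l\in H\cup\{0\}\}.
$$
There are at most $n^{5r}$ such sets, each of size at most $2r(2B)^L$.

By (6), all these sets have size at most $rn^{\varepsilon/8}$. By (7) and a union bound, with probability at least $1-1/n$ each meets $K$ in fewer than $Lr$ points. This proves (K1).

It also shows that $\Gamma_H$ cannot contain $r$ disjoint connected sets of size $L$. Let $U$ be the union of a maximal disjoint family of such sets. Then $|U|<rL$, and every component of $\Gamma_H-U$ has fewer than $L$ vertices. Each large component of $\Gamma_H$ meets $U$, and all degrees are at most $2r$. The large components therefore contain at most $|U|(1+2rL)\le3L^2r^2$ vertices. ∎

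Fix $K$ with these properties. The main estimate is the following.

**Proposition 1.** *For every $\beta\in(0,1)$ there is $C'_\beta$ such that, for $n$ large in terms of $\beta$, every real $f$ on $\mathbb T^d$ with spectrum in $\pm K$ and $\|f\|_2=1$ satisfies $|\{|f|<L^{-C'_\beta}\}|\le\beta$.*

*Proof of Theorem 2 from Proposition 1.* Let $\|u\|_2=1$ and put $\phi(t)=\frac tN(1,q,\dots,q^{d-1})$. Then $u=f\circ\phi$ for an $f$ as in the proposition. Take independent uniform variables $t\in\{0,\dots,N-1\}$ and $y_0,\dots,y_d\in[0,1]$, and set
$$
y=\phi(y_0)+q^{-1}(y_1,\dots,y_d).
$$

The point $\phi(t)+y$ is uniform on $\mathbb T^d$. Indeed, consider a character $\lambda\in\mathbb Z^d\setminus\{0\}$. If $\pi(\lambda)\ne0$, its average over $t+y_0$ vanishes. If $\pi(\lambda)=0$, the first nonzero coordinate of $\lambda$ is a multiple of $q$, and the average over the corresponding $y_i$ vanishes.

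For $\lambda\in\pm K$ we have $|\lambda\cdot y|\le2d/B$. Orthogonality on $\mathbb Z_N$ gives
$$
\mathbb E|f(\phi(t)+y)-u(t)|^2=O(d^2/B^2).
$$
Let $\sigma=L^{-C'_{\beta/2}}$. By the proposition and (6),
$$
\mathbb P(|u(t)|<\sigma/2)\le\beta/2+O\big(d^2/(B\sigma)^2\big)\le\beta .
$$
Since $L\le\varepsilon^{-8}$, the theorem follows. ∎

### C. Clusters

We begin the proof of Proposition 1 by fixing parameters. Let $Z$ be a standard Gaussian variable. Choose a real polynomial $\psi\ge0$ with $\psi(0)=2$ and $\mathbb E\psi(Z)\le\beta/10$. Twice the square of a long Taylor polynomial of $\sin(Ax)/(Ax)$ will do when $A$ is large. Let $m_0=\deg\psi$, and choose $\gamma>0$ with $\psi\ge1$ on $[-2\gamma,2\gamma]$. These choices depend only on $\beta$.

By Lemma 1(iii), there is $\nu=L^{-O_\beta(1)}\le1/L$ such that every trigonometric polynomial $V\ge0$ satisfies
$$
\textstyle\int V\le1,\quad M(V)\ge1/(4L)\quad\Longrightarrow\quad|\{V<\nu\}|\le\beta/10. \tag{8}
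$$
Next choose, in this order,
$$
\nu\gg\kappa\gg\tau\gg\zeta\gg\eta\gg2^{-j_0}\gg\rho. \tag{9}
$$
Each is a sufficiently high power of its predecessor, with an exponent depending only on $\beta$, and $j_0$ is rounded up to an integer. Every smallness requirement below respects this order. All reciprocals in (9) are $L^{O_\beta(1)}$. By (6), any fixed product of these reciprocals and powers of $\log n$ is less than $B$ for large $n$.

If some coefficient of $f$ has modulus at least $\rho$, Proposition 1 follows from Lemma 1(i) and (iii). We may therefore enumerate $K=\{\lambda_1,\dots,\lambda_n\}$ so that the numbers $a_k=|\hat f(\lambda_k)|$ satisfy
$$
\rho>a_1\ge a_2\ge\dots\ge a_n,\qquad\textstyle\sum_ka_k^2=\frac12 .
$$

Put $J=\lfloor\log_2n\rfloor$. For $j\ge0$, let $I_j=\{k\le n:2^j\le k<2^{j+1}\}$ and $K_j=\{\lambda_k:k<2^{j+1}\}$. Define a regular majorant by
$$
b_j^2=2^{-j}\sum_{i=0}^J\big(2^ia_{2^i}^2+(i+1)^{-2}\big)2^{-|i-j|/2}.
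$$
Then $a_k\le b_j$ on $I_j$. Using $\sum_i2^ia_{2^i}^2\le1$, we also get
$$
\sum_j2^jb_j^2\le16,\qquad2^{-3/2}\le\frac{b_{j+1}^2}{b_j^2}\le2^{-1/2},\qquad2^jb_j^2\ge(J+1)^{-2}\quad(j\le J). \tag{10}
$$
Finally, let $D_j=\{l\le n:\tau2^j\le l<2^{j+1}\}$.

The next lemma groups strongly interacting frequencies into small clusters.

**Lemma 3.** *There are real polynomials $g_1,\dots,g_n$, obtained by restricting $\hat f$ to disjoint symmetric sets, with the following properties.*

*(i) $g_k=0$ for $k<2^{j_0}$. For $k\in I_j$, the polynomial $g_k$ has at most $2L$ nonzero coefficients, each of modulus at most $b_j$.*

*(ii) $\|f-\sum_kg_k\|_2^2\le\kappa$.*

*(iii) For $j_0\le j\le J$ and every $\Phi\in L^2(\mathbb T^d)$,*
$$
\sum_{k\in I_j}\ \sum_{l\in D_j\setminus\{k\}}\Big|\int g_kg_l\Phi\Big|^2\le\tau\zeta^2\,2^jb_j^4\,\|\Phi\|_2^2 .
$$

*Proof.* For $j_0\le j\le J$, let $H_j$ be the symmetric set of all $h$ having more than $\eta2^j$ representations $h=\lambda+\mu$ with $\lambda,\mu\in\pm K_j$. We claim that $|H_j|\le r_0:=\lceil10L/\eta\rceil$.

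Otherwise choose a symmetric $H\subset H_j$ with $r_0\le|H|\le r_0+1$. More than $10L2^j$ pairs in $\pm K_j$ have their sum in $H$. Up to signs, the members of such a pair lie in the same component of $\Gamma_H$. Components that are not large contribute at most $2^{j+2}\cdot2L=8L2^j$ pairs. By (K2), large components contribute at most $6L^2(r_0+1)^3\le L2^{j_0}$ pairs. This contradiction proves the claim.

Let $H_{\le j}=H_{j_0}\cup\dots\cup H_j$, so that $|H_{\le j}|\le jr_0\le B$. Discard all indices below $2^{j_0}$. For each $j\ge j_0$, also discard every $k\in I_j$ for which $\lambda_k$ lies in a large component of $\Gamma_{H_{\le j}}$. By (K2) and (10), the discarded energy is at most
$$
2^{j_0+1}\rho^2+\sum_{j\ge j_0}3L^2(jr_0)^2\cdot32\cdot2^{-j}\le\kappa .
$$

Join two remaining indices $k<l$, with $l\in I_j$, if $\lambda_k$ and $\lambda_l$ are adjacent in $\Gamma_{H_j}$. Call the resulting components *clusters*. A cluster whose largest index lies in $I_j$ is connected in $\Gamma_{H_{\le j}}$. Since that index was retained, the cluster has fewer than $L$ elements.

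If $k$ is the smallest index of a cluster, let $g_k$ be the part of $f$ with frequencies $\pm\lambda_l$, where $l$ runs over the cluster. Otherwise put $g_k=0$. This proves (i) and (ii).

For (iii), fix $h$. If frequencies from different clusters sum to $h$ and their larger index lies in $I_i$, then $h\notin H_i$. There are at most $\eta2^i$ such pairs. Summing over $i$ gives, for every $j'$,
$$
\#\{(\lambda,\mu)\in(\pm K_{j'})^2\text{ from different clusters}:\ \lambda+\mu=h\}\le2\eta2^{j'}. \tag{11}
$$

By Cauchy–Schwarz and Parseval, the left side of (iii) is at most $4L^2\|\Phi\|_2^2\max_hE(h)$. Here $E(h)$ is the sum of $|\hat f(\lambda)|^2|\hat f(\mu)|^2$ over the pairs with $\lambda+\mu=h$, $\lambda\in\operatorname{spec}g_k$ and $\mu\in\operatorname{spec}g_l$, for $k,l$ as in (iii).

In every such pair, (10) gives $|\hat f(\lambda)|^2\le b_j^2$ and $|\hat f(\mu)|^2\le\tau^{-2}b_j^2$. Choose $m$ with $\eta^{-1/2}\le2^m<2\eta^{-1/2}$. The pairs inside $\pm K_{j+m}$ are counted by (11). There are at most $2L2^j$ other pairs, because $\lambda$ determines $\mu$. Each of those has one factor at most $2^{-m/2}b_j^2$. Therefore
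$$
E(h)\le2\tau^{-2}\big(\eta2^m+L2^{-m/2}\big)2^jb_j^4\le4L\tau^{-2}\eta^{1/4}\,2^jb_j^4 .
$$
By (9), $16L^3\tau^{-2}\eta^{1/4}\le\tau\zeta^2$, which proves (iii). ∎

### D. Riesz products

If the clusters had independent random signs, their sum would have pointwise variance $V=\sum_kg_k^2$. Lemma 3 gives
$$
\textstyle\int V\le1,\qquad\|V\|_\infty\le\sum_h|\hat V(h)|\le2L .
$$
Using the sphere a second time, we obtain from Lemma 1
$$
M(V)\ge\sum_kM(g_k)^2\ge\frac1{2L}\sum_k\|g_k\|_2^2\ge\frac1{4L}.
$$
Thus (8) applies to $V$.

Let $V_0$ consist of the Fourier terms of $V$ whose coefficients have modulus at least $\eta$. It has at most $2L/\eta$ terms, and $\|V-V_0\|_2^2\le2L\eta$. Put
$$
W=\kappa+|V_0|,\qquad\omega=\sqrt{\kappa/W}=(1+|V_0/\kappa|)^{-1/2}.
$$
The set $\Omega=\{|V-V_0|>\kappa\}$ satisfies
$$
|\Omega|\le2L\eta/\kappa^2\le\zeta,\qquad V\le W\le V+2\kappa\quad\text{outside }\Omega. \tag{12}
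$$

Following the product method of Salem and Zygmund [16], define for $s\in[0,1]^n$
$$
\mathcal R_\theta(s)=\int\prod_k(1+i\theta s_k\omega g_k),\qquad Y_k(\theta,s)=\int g_k\,\omega\prod_{l\ne k}(1+i\theta s_l\omega g_l).
$$
Then $\mathcal R_\theta(0)=1$ and $\partial\mathcal R_\theta/\partial s_k=i\theta Y_k$. We show that few of these derivatives are large. To do so, we replace the product by a random one of low complexity, in the spirit of Maurey's sampling method [17].

**Lemma 4.** *Let $j_0\le j\le J$ and $|\theta|\le\tau/L$. Suppose that $s\in[0,1]^n$ has $s_l=0$ for $l\ge2^{j+1}$. Then*
$$
\#\{k\in I_j:\ |Y_k(\theta,s)|>\zeta b_j^2\}\le8L^2\tau2^j .
$$

*Proof.* For $l\in D_j$, let the $\xi_l$ be independent, equal to $1/\tau$ with probability $\tau$ and to $0$ otherwise. For $l<\tau2^j$, put $\xi_l=1$. Set
$$
\Psi=\omega\prod_{l<2^{j+1}}(1+i\theta s_l\xi_l\omega g_l).
$$
We have $\theta^2\tau^{-2}V\le1$ and $2L/\eta\le\tau2^j$. Hence $\Psi$ is always a test function of complexity
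$$
r=\lceil\tau2^j\rceil+2L\,\#\{l:\xi_l\ne0\},\qquad\text{where}\quad\mathbb Er\le7L\tau2^j .
$$

Let $\Psi_k$ and $\Psi_{kl}$ denote $\Psi$ with the indicated factors omitted, and put $\tilde Y_k=\int g_k\Psi_k$. Independence gives $\mathbb E\tilde Y_k=Y_k$.

The Efron–Stein inequality [18] bounds the variance of a function of independent variables by the sum of its expected variances in the individual variables. Since $\tilde Y_k$ is affine in each $\xi_l$, for $k\in I_j$ it yields
$$
\mathbb E|\tilde Y_k-Y_k|^2\le\frac{\theta^2}{\tau}\sum_{l\in D_j\setminus\{k\}}\mathbb E\Big|\int g_kg_l\,\omega\Psi_{kl}\Big|^2\le2\sum_{l\in D_j\setminus\{k\}}\mathbb E\Big|\int g_kg_l\,\omega\Psi\Big|^2 .
$$
For the second inequality, note that $\Psi_{kl}=\Psi$ on the event $\xi_k=\xi_l=0$. This event is independent of $\Psi_{kl}$ and has probability at least $1/2$.

Lemma 3(iii), with $\Phi=\omega\Psi$, shows that these variances sum to at most $8\tau\zeta^22^jb_j^4$. Call $k\in I_j$ *exceptional* if $\xi_k\ne0$ or $|\tilde Y_k-Y_k|>\zeta b_j^2/2$. The expected number of exceptional indices is at most $33\tau2^j$.

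Suppose that $k$ is not exceptional and $|Y_k|>\zeta b_j^2$. Then $|\int g_k\Psi|>\zeta b_j^2/2$. By Lemma 3(i) and (10), some $\lambda\in\operatorname{spec}g_k$ satisfies
$$
|\hat\Psi(\lambda)|^2\ge\frac{\zeta^2b_j^2}{16L^2}\ge\frac{\zeta^2\tau}{16L^2(J+1)^2\,r}\ge\frac1{Br}.
$$
The spectra of the $g_k$ are disjoint and symmetric, so (K1) allows fewer than $Lr$ such indices. The count in the lemma does not depend on $\xi$. Taking expectations bounds it by $(33+7L^2)\tau2^j\le8L^2\tau2^j$. ∎

We can now move from $s=0$ almost to $s=(1,\dots,1)$, raising only coordinates in which the derivative is small.

**Lemma 5.** *There is $s\in[0,1]^n$ with*
$$
\sum_k(1-s_k)\|g_k\|_2^2\le\kappa,\qquad|\mathcal R_{m\tau^2}(s)-1|\le17\zeta\quad(1\le m\le m_0).
$$

*Proof.* By (9), $m_0\tau^2\le\tau/L$. Start at $s=0$ and treat $j=j_0,\dots,J$ in increasing order, taking $T$ steps for each $j$. In one step, add $1/T$ to every $s_k$, $k\in I_j$, for which the current point satisfies $|Y_k(m\tau^2,s)|\le\zeta b_j^2$ for all $m\le m_0$.

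A step changes each $\mathcal R_{m\tau^2}$ by at most $\zeta2^jb_j^2/T+O(T^{-2})$. The implied constant is independent of $T$, because $\mathcal R_{m\tau^2}$ is a fixed polynomial in $s$. By (10), the total change is at most $17\zeta$ when $T$ is large enough.

By Lemma 4, each step omits at most $8m_0L^2\tau2^j$ indices of $I_j$. The same number therefore bounds $\sum_{k\in I_j}(1-s_k)$ at the end. Since $\|g_k\|_2^2\le2Lb_j^2$ on $I_j$, we obtain
$$
\sum_k(1-s_k)\|g_k\|_2^2\le256\,m_0L^3\tau\le\kappa.\qquad∎
$$

### E. Gaussian comparison

*Proof of Proposition 1.* Take $s$ from Lemma 5, and put $f_s=\sum s_kg_k$ and $V_s=\sum s_k^2g_k^2$. Then
$$
\|f-f_s\|_2^2\le2\kappa,\qquad V_s\le V,\qquad\textstyle\int(V-V_s)\le2\kappa. \tag{13}
$$

Let $\vartheta=\tau^2\sqrt\kappa$ and $1\le m\le m_0$. The product in $\mathcal R_{m\tau^2}(s)$ is $\prod_k(1+iy_k)$, where $y_k=m\vartheta s_kg_k/\sqrt W$. Pointwise, $\sum y_k^2\le1$ and $\max|y_k|\le2Lb_{j_0}\le\zeta$. From $\log(1+iy)=iy+y^2/2+O(|y|^3)$ and Lemma 5, we get
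$$
\int\exp\Big(im\vartheta\frac{f_s}{\sqrt W}+\frac{m^2\vartheta^2}{2}\,\frac{V_s}{W}\Big)=1+O(\zeta). \tag{14}
$$

Evaluate all functions at a uniform point of $\mathbb T^d$ independent of $Z$, and define
$$
X=\frac{f_s}{\sqrt W}+\sqrt{(1-V_s/W)_+}\;Z .
$$
Outside $\Omega$ we have $V_s\le W$, and the integrand in (14) is bounded everywhere by $e^{1/2}$. Integrating over $Z$ and using (12), (14) and complex conjugation gives
$$
\mathbb Ee^{im\vartheta X}=\mathbb Ee^{im\vartheta Z}+O(\zeta)\qquad(|m|\le m_0). \tag{15}
$$

The function $x\mapsto\psi(\sin(\vartheta x)/\vartheta)$ is nonnegative, and it is at least $1$ on $[-2\gamma,2\gamma]$. It is a linear combination of the exponentials in (15) with coefficients $O_\beta(\vartheta^{-m_0})$. Consequently
$$
\mathbb P(|X|\le2\gamma)\le\mathbb E\,\psi\big(\sin(\vartheta Z)/\vartheta\big)+O_\beta(\vartheta^{-m_0}\zeta)\le\beta/5 .
$$
The last step uses (9) and the fact that the expectation tends to $\mathbb E\psi(Z)\le\beta/10$ as $\vartheta\to0$.

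Let $G=\{V\ge\nu\}\setminus\Omega$. On $G$ we have $W\ge\nu$ and $0\le1-V_s/W\le(2\kappa+V-V_s)/\nu$. By (13),
$$
\mathbb E\big[\mathbf 1_G\,|X-f/\sqrt W|^2\big]\le6\kappa/\nu .
$$
At a point of $G$ where $|f|<\gamma\sqrt\nu$, either $|X|\le2\gamma$ or $|X-f/\sqrt W|>\gamma$. Together with (8) and (12), this gives
$$
|\{|f|<\gamma\sqrt\nu\}|\le\zeta+\frac\beta{10}+\frac\beta5+\frac{6\kappa}{\nu\gamma^2}\le\beta .
$$
Since $\gamma\sqrt\nu\ge L^{-O_\beta(1)}$, the proposition follows. This completes the proofs of Theorems 1 and 2. ∎

Theorem 2 also gives stability for unsquared magnitudes, the form considered in [4], [8]. Moreover, an adversary may erase any fixed fraction, less than one, of the measurements. For comparison, the Singer construction in [7] has quadratic length, retains the phases, and is shown there to tolerate erasure rates below one half.

**Corollary 1.** *Let $\beta\le1/3$ and let $\Lambda$ be the pattern of Theorem 2. For every $T\subset\mathbb Z_N$ with $|T|\ge3\beta N$ and all $\mathbf x,\mathbf y\in\mathbb C^n$,*
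$$
\sqrt{2\beta}\,\varepsilon^{C_\beta}\min_\pm\|\mathbf x\pm\mathbf y\|\ \le\ \big\||\mathbf F\mathcal S_\Lambda\mathbf x|-|\mathbf F\mathcal S_\Lambda\mathbf y|\big\|_{\ell^2(T)}\ \le\ \sqrt2\,\min_\pm\|\mathbf x\pm\mathbf y\| .
$$

*Proof.* For real $a,b$ we have $\big||a|-|b|\big|=\min(|a-b|,|a+b|)$. The upper bound follows from this identity and $\|\mathbf F\mathcal S_\Lambda\mathbf x\|=\sqrt2\|\mathbf x\|$. For the lower bound, the two functions $\sqrt N\,\mathbf F\mathcal S_\Lambda(\mathbf x\pm\mathbf y)$ both reach their thresholds in Theorem 2 on at least $\beta N$ points of $T$. ∎

## IV. Conclusion

The position of the zeros has a decisive effect on the stability of symmetrized Fourier measurements. At length $n^{1+\varepsilon}$, keeping the signal in one block gives a constant exponentially small in $n$. A uniformly random placement gives a constant at best exponentially small in $1/\varepsilon$. The best placement gives $\varepsilon^{\Theta(1)}$. In particular, no placement is stable uniformly in $n$ at linear length.

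The exponent $C$ produced by the proof is large, and we do not know whether the exponent $1/2$ in the upper bound is the true one. Our pattern works for all signals simultaneously, but it is chosen at random, and we give no efficient reconstruction algorithm. The best constant at lengths below the range (3) also remains open.

## References

[1] P. Walk and P. Jung, "Stable recovery from the magnitude of symmetrized Fourier measurements," arXiv preprint, October 2013.

[2] E. J. Candès, T. Strohmer and V. Voroninski, "PhaseLift: Exact and stable signal recovery from magnitude measurements via convex programming," *Comm. Pure Appl. Math.*, vol. 66, 2013.

[3] Y. C. Eldar and S. Mendelson, "Phase retrieval: Stability and recovery guarantees," *Appl. Comput. Harmon. Anal.*, vol. 36, 2014.

[4] A. S. Bandeira, J. Cahill, D. G. Mixon and A. A. Nelson, "Saving phase: Injectivity and stability for phase retrieval," *Appl. Comput. Harmon. Anal.*, vol. 37, 2014.

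[5] J. Cahill, P. G. Casazza and I. Daubechies, "Phase retrieval in infinite-dimensional Hilbert spaces," *Trans. Amer. Math. Soc. Ser. B*, vol. 3, 2016.

[6] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *St. Petersburg Math. J.*, vol. 5, 1994.

[7] M. Fickus and D. G. Mixon, "Numerically erasure-robust frames," arXiv:1202.4525, 2012.

[8] M. Christ, B. Pineau and M. A. Taylor, "Examples of Hölder-stable phase retrieval," arXiv:2205.00187, 2022.

[9] J. Bourgain, "Bounded orthogonal systems and the $\Lambda(p)$-set problem," *Acta Math.*, vol. 162, 1989.

[10] W. Burstein, A. Iosevich and B. Krause, "Bourgain's $\Lambda(p)$ selection theorem: a greedy proof with polynomial failure bounds," arXiv:2609.12566, 2026.

[11] I. M. Mikheev, "On lacunary series," *Math. USSR-Sb.*, vol. 27, 1975.

[12] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Natl. Acad. Sci. USA*, vol. 32, 1946.

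[13] K. Mahler, "On some inequalities for polynomials in several variables," *J. London Math. Soc.*, vol. 37, 1962.

[14] E. Szemerédi, "On sets of integers containing no four elements in arithmetic progression," *Acta Math. Acad. Sci. Hungar.*, vol. 20, 1969.

[15] J. J. F. Fournier and L. Pigno, "Analytic and arithmetic properties of thin sets," *Pacific J. Math.*, vol. 105, 1983.

[16] R. Salem and A. Zygmund, "On lacunary trigonometric series," *Proc. Natl. Acad. Sci. USA*, vol. 33, 1947.

[17] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–81.

[18] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013, Theorem 3.1.
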